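\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\HH}{\mathrm{H}}

\begin{document}

\title{The Rate--Distortion Limit of Quantized Filtering over Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a network can apply a graph filter with a given number of rounds and bits. For white Gaussian inputs, the answer is the value of a log-determinant problem over nilpotent state-space realizations. On a family of sparse networks, no protocol does asymptotically better, even if it is nonlinear and knows the whole graph, and a linear recursion with error feedback attains the value. The same recursion runs on every network whose shift operator has norm at most one. We solve the problem for IIR filters. For one pole $\rho$ and $b$ bits per round, the best factor by which the mean square error can be guaranteed to contract in each round is exactly $\rho^2+(1-\rho^2)4^{-b}$. For any number of poles, the optimal worst-case error exponent is given by an obstacle problem in the unit disc. On undirected graphs the formulas hold with Chebyshev-accelerated poles. There they are exact on the extremal networks, and are attained on all graphs with at most one extra bit per round and at most six times the rate.
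\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{raph} filters are the basic linear operation on networked data, with uses from denoising to graph neural networks \cite{overview}. Both finite impulse response (FIR) and infinite impulse response (IIR) filters \cite{arma} can be run by repeated exchanges between neighbors. Each exchange must be quantized, and the resulting noise travels through the same recursion as the signal.

Zheng, Liu, Lou, Vlaski and Al-Naffouri \cite{zheng} treat this noise as round-off noise in a state-space digital filter. They find the best diagonal one-step error feedback for the standard recursions, which lowers the error floor considerably. Their work raises a more basic question. If the recursion, the quantizer and the feedback may all be redesigned, what accuracy can a given number of bits and rounds buy? In particular, is linear error feedback the right architecture at all?

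This paper answers both questions in the worst case over networks. State-space recursions with error feedback turn out to be optimal among all protocols, provided that the realization is optimized along with the feedback. For the filter $(\mb I-\rho\mb S)^{-1}$ at $b$ bits per round, the optimal contraction factor $\theta$ of the mean square error satisfies
\begin{equation}\label{eq:headline}
1-\theta=(1-\rho^2)(1-4^{-b}).
\end{equation}

\subsection{Related Works}
\subsubsection{Quantized Graph Filtering}
Existing methods allocate bits among messages \cite{nobre}, shrink the quantization step and redesign the coefficients \cite{saad}, or feed back the error \cite{zheng}. They optimize within a chosen architecture and give no bound for other protocols. The idea of optimizing over normalized state-space realizations comes from the round-off theory of Mullis and Roberts \cite{mullis}. Noise shaping has also been used to store bandlimited graph signals \cite{maly}, which is a different problem.

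\subsubsection{Bit Rate versus Convergence Rate}
Finitely many bits per round suffice for linear convergence in consensus \cite{lifu}, network linear equations \cite{lei} and distributed optimization \cite{michelusi}. These works give sufficient budgets for particular algorithms. The closest exact result is due to Lin, Kostina and Hassibi \cite{lin}. For quantized gradient descent with one worker in high dimension, they show that the optimal squared contraction factor is $\max\{\rho^2,4^{-b}\}$, where $\rho$ is the unquantized factor. Thus $1-\theta$ is the minimum of the two factors in (\ref{eq:headline}) over a single link, and their product over a network.

\subsubsection{Limits of In-Network Computation}
Su and El Gamal \cite{su} give cut-set bounds for lossy averaging. Yang, Grover and Kar \cite{yang} improve on them by showing that distortion accumulates along a tree. Their bounds concern one weighted sum and meet as the distortion tends to zero. Our converse shares their comparison of a node's estimate with a Gaussian vector. Gaussian limits on trees were used to bound finite-alphabet message passing in \cite{jain} and first-order methods in \cite{cmw}. Here every node wants a different output, rounds and bits are both limited, and the bounds meet at every rate.

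\subsection{Paper Contributions}
\begin{enumerate}
\item We prove a coding theorem for general graph filters. A linear error feedback recursion works on every network (Theorem~\ref{th:ach}), and on a family of extremal networks it is optimal among all protocols (Theorem~\ref{th:conv}).
\item For first-order IIR filters we find the exact distortion for every number of rounds and bits (Theorem~\ref{th:one}). As a consequence, solving a symmetric system of condition number $\kappa$ to relative error $\epsilon$ can require $\frac14\sqrt\kappa\log(1/\epsilon)$ bits per node, even when every node knows the matrix.
\item For IIR filters of any order we find the optimal error exponent at every bit rate (Theorem~\ref{th:iir}). It can be much larger than that of the usual parallel implementation.
\end{enumerate}

\subsection{Organization and Notation}
Section II sets up the model. Section III gives the coding theorem, Section IV solves the IIR case, and Section V evaluates the formulas. Section VI concludes. Proofs are in the Appendix.

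Logarithms are to base two, except for $\ln$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\succeq$ for the semidefinite order, and $\mb e_a$ for a standard basis vector. The open unit disc is $\mathbb D$. For a scalar or vector power series, $\|\cdot\|$ is the Hardy space $H^2$ norm, that is, the Euclidean norm of its coefficients. Entropy and mutual information are $H(\cdot)$ and $I(\cdot\,;\cdot)$.

\section{Graph Filtering under a Bit Budget}
\subsection{Graph Filters}
A network is a shift operator $\mb S\in\mathbb R^{N\times N}$ with $\|\mb S\|_2\le1$. Node $i$ hears the nodes in $\mathcal N_i=\{j:[\mb S]_{ij}\ne0\}$. We treat two settings together.

\textbf{Directed setting.} Every such $\mb S$ is allowed, and $P_\ell(\lambda)=\lambda^\ell$.

\textbf{Undirected setting.} $\mb S$ is symmetric, and $P_\ell$ is the Chebyshev polynomial of the second kind: $P_{-1}=0$, $P_0=1$ and $P_{\ell+1}=2\lambda P_\ell-P_{\ell-1}$.

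In both settings $\|P_\ell(\mb S)\|_2\le\ell+1$. A filter is a series $h=\sum_{\ell\ge0}h_\ell P_\ell$ with real coefficients and $\sum_\ell(\ell+1)|h_\ell|<\infty$. The part that needs communication is described by
\[
f(z)=\sum_{\ell\ge0}h_{\ell+1}z^\ell .
\]
All FIR filters are included. So are the stable IIR filters $h(\lambda)=\varphi_0+\sum_{k=1}^K\varphi_k/(1-\psi_k\lambda)$, for which
\begin{equation}\label{eq:iir}
f(z)=\sum_{k=1}^K\frac{\beta_k}{1-\rho_kz},\qquad \beta_k\ne0,\quad 0<|\rho_k|<1,\quad \rho_k\text{ distinct}.
\end{equation}
We call the $\rho_k$ the poles; they may be complex. In the directed setting $\psi_k=\rho_k$. In the undirected setting $\psi_k=2\rho_k/(1+\rho_k^2)$, since $\sum_\ell\rho^\ell P_\ell(\lambda)=(1-2\rho\lambda+\rho^2)^{-1}$.

\subsection{Communication Model}
Node $i$ holds $d$ features $\mb x_i\sim\mathcal N(\mb 0,\mb I_d)$, independently across nodes. It wants $\mb y_i=\sum_j[h(\mb S)]_{ij}\mb x_j$.

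\begin{definition}[Protocol]
In each of $n$ rounds, every node broadcasts a word of a prefix-free binary code. The code may depend on the node, the round, the node's earlier words, and a shared random seed independent of the inputs. The word is any function of the node's input, the words it heard in earlier rounds, and the seed. After round $n$, node $i$ outputs a function $\hat{\mb y}_i$ of everything it has seen. All these functions may depend on $\mb S$. The rate is the expected total number of bits divided by $Nd$, and the mean square deviation is
\[
\MSD=\frac1{Nd}\sum_i\E\|\hat{\mb y}_i-\mb y_i\|_2^2 .
\]
\end{definition}

This class contains the fixed-graph schemes of \cite{nobre,saad,zheng}. Let $\MSD^\star(\mb S;n,d,R)$ be the infimum over protocols of rate at most $R$. The worst-case distortion for long blocks is
\[
D_n^{\rm wc}(R)=\limsup_{d\to\infty}\ \sup_{\mb S}\ \MSD^\star(\mb S;n,d,R),
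\]
where the supremum covers networks of all sizes in the given setting. We write $b=R/n$ for the rate per round.

Our quantizer is the following known construction. It makes the additive noise model exact.

\begin{lemma}[Channel simulation \cite{sfrl}]\label{lm:sim}
Let $Q$ be a law known to a sender and its listeners. Let $P$ be a law known to the sender, with relative entropy $J=\mathrm{KL}(P\|Q)<\infty$. Using fresh shared randomness, the sender can convey a sample with law exactly $P$ by a prefix-free word of expected length at most $J+2\log(J+1)+O(1)$.
\end{lemma}

Indeed, the Poisson functional representation of \cite{sfrl} selects a sample from a shared list by an index whose expected logarithm is at most $J+2$. The index is sent with the Elias delta code.

\subsection{Extremal Networks}
Let $p\equiv1\pmod 4$ be prime. There are arbitrarily large $(p+1)$-regular graphs whose girth is logarithmic in their size and whose adjacency eigenvalues, apart from the simple eigenvalue $p+1$, have modulus at most $2\sqrt p$ \cite{lps}. For fixed degree $p+1$ and logarithmic girth, a random signing of the edges has norm at most $2\sqrt p+o(1)$ with high probability as the size grows \cite{mop}. We may therefore fix such a graph with girth at least $p$ and a signed adjacency matrix $\mb M$ with $\|\mb M\|_2\le2\sqrt{p+1}$.

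In the undirected setting, put $\Delta=p+1$ and $\mb S_p=\mb M/(2\sqrt\Delta)$.

In the directed setting, the nodes are the oriented edges of this graph. At each vertex $v$, index a Paley conference matrix $\mb C^{v}$ by the neighbors of $v$. This matrix has zero diagonal, entries $\pm1$ elsewhere, and $\mb C^v(\mb C^v)^\top=p\mb I$. Define $[\mb U]_{(u,v),(v,w)}=[\mb C^v]_{uw}/\sqrt p$, with all other entries zero. This is an orthogonal non-backtracking walk of the type studied in \cite{hsw}. Put $\Delta=p^2$ and $\mb S_p=\mb U^2$.

In both cases each node hears $\Delta$ others through weights of equal modulus. Let $s_{ij}$ be their signs.

\begin{proposition}\label{pr:net}
In both settings $\|\mb S_p\|_2\le1$, and the following hold as $p\to\infty$.
\begin{enumerate}
\item[(i)] Up to any fixed depth, the nodes from which a node $i$ can be reached eventually form a tree.
\item[(ii)] The operator that averages over $\mathcal N_i$ has norm $o(1)$ on functions with zero mean over the nodes.
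\item[(iii)] Let $Z_{i,\ell}$ be $\Delta^{-\ell/2}$ times the sum of the inputs at depth $\ell$ from $i$, each multiplied by the signs along its path. For fixed $\ell$, we have $\sum_j[P_\ell(\mb S_p)]_{ij}\mb x_j=Z_{i,\ell}+o(1)$ in mean square, uniformly in $i$. The vectors $Z_{i,0},\dots,Z_{i,\ell}$ are independent and Gaussian, with covariances tending to $\mb I$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{ap:net}.\end{proof}

\section{Optimality of State-Space Error Feedback}
This section describes a family of linear protocols and then shows that no other protocol improves on it.

\subsection{The Error Feedback Recursion}
\begin{definition}[Realization]
An $n$-round realization with $m$ inputs is a pair $\mb A\in\mathbb R^{r\times r}$, $\mb B\in\mathbb R^{r\times m}$, where $r=nm$, such that
\[
\mb A^n=\mb 0,\qquad \mb W:=\mb I-\mb A\mb A^\top-\mb B\mb B^\top\succ\mb 0 .
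\]
Its rate and distortion are
\begin{equation}\label{eq:RD}
R(\mb A,\mb B)=-\frac1{2m}\log\det\mb W,\qquad D(\mb A,\mb B)=\|f\|^2-\frac1m\|f(\mb A)\mb B\|_F^2 .
\end{equation}
Let $D_n(R)$ be the infimum of $D(\mb A,\mb B)$ over all $m$ and all realizations of rate at most $R$.
\end{definition}

Direct sums of realizations average their rates and distortions. Hence the nonincreasing function $D_n$ is convex, and it is continuous for $R>0$.

Choose an orthonormal basis adapted to the kernels of the powers of $\mb A$. In this basis $\mb A$ is strictly block lower triangular with at most $n$ blocks. Let $\mb W=\mb F\mb F^\top$ be the Cholesky factorization, and put $\mb C=f(\mb A)\mb B$. For a group of $m$ features $\mb x_i$, node $i$ broadcasts a vector $\mb q_i\in\mathbb R^r$, one block per round, according to
\begin{equation}\label{eq:scheme}
\mb q_i=\mb B\mb x_i+\mb A\mb g_i+\mb F\boldsymbol\eta_i,\qquad
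\mb g_i=\begin{cases}\sum_j[\mb S]_{ij}\mb q_j&\text{(directed)},\\[2pt]
2\sum_j[\mb S]_{ij}\mb q_j-\mb A\mb q_i&\text{(undirected)}.\end{cases}
\end{equation}
Its output is $\hat{\mb y}_i=h_0\mb x_i+\mb C^\top\mb g_i$.

Here $\boldsymbol\eta_i$ is standard Gaussian quantization noise, produced one coordinate at a time by Lemma~\ref{lm:sim}. The diagonal of $\mb F$ sets the noise levels. Its lower part feeds back the node's own earlier errors. The recursion is causal because $\mb A$ is strictly block lower triangular. The term $-\mb A\mb q_i$ removes the echo of the node's own messages, as the Onsager term does in approximate message passing \cite{bm}.

\begin{proposition}\label{pr:noise}
Let a realization have distortion $D$. On every network, recursion (\ref{eq:scheme}) satisfies
\begin{equation}\label{eq:msd}
\sqrt{\MSD}\le(n+1)^{3/2}\sqrt D+\sum_{\ell>n}(\ell+1)|h_\ell| .
\end{equation}
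On $\mb S_p$, we have $\MSD\to D$ and $\Cov(\mb q_i)\to\mb I$ uniformly in $i$.
\end{proposition}
\begin{proof}See Appendix~\ref{ap:ach}.\end{proof}

\begin{theorem}[Achievability on every network]\label{th:ach}
Fix a realization with rate $R$ and distortion $D$, and fix $\epsilon>0$. For all $d$ above a threshold that does not depend on the network, (\ref{eq:scheme}) can be implemented as follows, with node $i$ using only row $i$ of $\mb S$.
\begin{enumerate}
\item[(a)] On every network, (\ref{eq:msd}) holds up to an additive $\epsilon$. The rate is at most $R+\epsilon$ in the directed setting, and at most $\min\{6R,R+n\}+\epsilon$ in the undirected setting.
\item[(b)] In both settings, on $\mb S_p$ with $p$ large, the rate is at most $R+\epsilon$ and $\MSD\le D+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:ach}.\end{proof}

\subsection{A Converse for All Protocols}
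Consider any deterministic protocol on $\mb S_p$. Let $\pi_i$ be the sequence of words sent by node $i$, and let $\mathcal F_i=(\mb x_i,(\pi_j)_{j\in\mathcal N_i})$ be what it sees. Define
\[
Z_i=(Z_{i,0},\dots,Z_{i,n-1}),\qquad \hat Z_i=\E[Z_i\mid\pi_i],\qquad Y_i=\E[(Z_{i,1},\dots,Z_{i,n})\mid\mathcal F_i].
\]
Thus $\hat Z_i$ is what the node reveals about its surroundings, and $Y_i$ is what it learns. The next result says that what a typical node learns is Gaussian, whatever the encoders are.

\begin{proposition}\label{pr:clt}
Fix $n$ and $d$. Take deterministic protocols of bounded rate on a sequence of networks $\mb S_p$ with $p\to\infty$, and suppose that $N^{-1}\sum_i\Cov(\hat Z_i)\to\mb\Gamma$. Then the squared quadratic Wasserstein distance between the law of $(\mb x_i,Y_i)$ and $\mathcal N(\mb 0,\mb I_d\oplus\mb\Gamma)$, averaged over $i$, tends to zero.
\end{proposition}
\begin{proof}See Appendix~\ref{ap:clt}.\end{proof}

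\begin{theorem}[Rate--distortion limit of graph filtering]\label{th:conv}
In both settings, for every filter, all $n,d\ge1$ and all $R>0$,
\[
\liminf_{p\to\infty}\MSD^\star(\mb S_p;n,d,R)\ge D_n(R).
\]
Consequently $D_n^{\rm wc}(R)\ge D_n(R)$, and
\[
\lim_{d\to\infty}\ \limsup_{p\to\infty}\ \MSD^\star(\mb S_p;n,d,R)=D_n(R).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:conv}.\end{proof}

The proof extracts a realization from an arbitrary protocol. The matrix $[\mb B,\mb A]$ is the normalized correlation between what a node reveals and what it knows. The matrix $\mb A$ is nilpotent because information travels one hop per round.

\begin{remark}[Order of the limits]
The size and degree of the network needed in Theorem~\ref{th:conv} depend on the filter and on $n$, $d$ and $R$. The theorem limits what can be guaranteed over all networks. A particular network may allow cheaper protocols.
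\end{remark}

\section{Exact Trade-Off between Bits and Convergence for IIR Filtering}
This section evaluates $D_n(R)$ exactly for one pole, and finds its exponential rate of decay for any number of poles.

\subsection{First-Order Filters}
Let $h(\lambda)=1/(1-\rho\lambda)$ with $\rho$ real, in the directed setting. Put $\alpha=1-4^{-b}$ and $\theta=1-\alpha(1-\rho^2)$. With vectors now indexed by the nodes, start from $\mb w_0=\mb x$ and run
\begin{equation}\label{eq:first}
\mb q_t=\alpha\mb w_t+\sqrt{\alpha(1-\alpha)\theta^t}\,\boldsymbol\eta_t,\qquad
\mb w_{t+1}=\mb w_t-\mb q_t+\rho\mb S\mb q_t,\qquad
\hat{\mb y}=\mb x+\rho\sum_{t<n}\mb S\mb q_t .
\end{equation}
Each node keeps the part of its state that it has not yet transmitted.

\begin{theorem}[Exact distortion for first-order IIR filtering]\label{th:one}
Let $K=1$ in (\ref{eq:iir}), with pole $\rho$. In both settings, for all $n\ge1$ and $b>0$,
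\begin{equation}\label{eq:one}
D_n(nb)=\|f\|^2\,\theta^n,\qquad\theta=\rho^2+(1-\rho^2)4^{-b}.
\end{equation}
In the directed setting, let $\MSD_0(\mb S)=\|h(\mb S)-h_0\mb I\|_F^2/N$ be the error of the estimate $h_0\mb x$. For large $d$, recursion (\ref{eq:first}) has rate at most $nb+\epsilon$ and gives $\MSD\le\theta^n\,\MSD_0(\mb S)$ on every network. No smaller factor can be guaranteed on all networks at rate $nb$, for any $d$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:one}.\end{proof}

Since $\theta>\rho^2$, no finite rate preserves the unquantized speed. This differs from the single link of \cite{lin}.

\begin{remark}[Bits needed to solve a linear system]
By convexity, $\theta\ge4^{-(1-\rho^2)b}$. So on the extremal networks, reaching $\MSD\le\epsilon^2\|f\|^2$ requires
\[
R\ge\frac{\log(1/\epsilon)}{1-\rho^2},
\]
whatever number of rounds is prescribed. The constant is sharp as $n\to\infty$. For $(\mb I-\psi\mb S)^{-1}$ on undirected graphs, with $0<\psi<1$, the condition number is at most $\kappa=(1+\psi)/(1-\psi)$, and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The bound becomes $R\ge\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\log(1/\epsilon)$.
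\end{remark}

\subsection{Filters of Arbitrary Order}
For $\boldsymbol\mu\in[0,\infty)^K$ and $\xi\in\mathbb D$, define
\[
V(\xi)=-\tfrac12\log(1-|\xi|^2),\qquad Q_{\boldsymbol\mu}(\xi)=V(\xi)-\sum_{k}\mu_k\log|1-\xi/\rho_k| .
\]
Let $u_{\boldsymbol\mu}$ be the largest subharmonic function on $\mathbb D$ lying below the obstacle $Q_{\boldsymbol\mu}$.

Call a domain $\Omega$ \emph{admissible} if it contains $0$, its closure lies in $\mathbb D$, and it is bounded by finitely many disjoint analytic curves. Let $\omega$ be its harmonic measure at $0$, and put
\[
c(\Omega)=\int V\,d\omega,\qquad G_\Omega(z)=\int\log|1-\xi/z|\,d\omega(\xi).
\]
Then $G_\Omega$ is the Green function of $\Omega$ with pole at $0$, extended by zero outside $\Omega$ \cite{ransford}.

\begin{lemma}[The obstacle problem]\label{lm:obs}
The function $u_{\boldsymbol\mu}$ is continuous and equals $Q_{\boldsymbol\mu}$ outside a compact subset of $\mathbb D$. Moreover,
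\[
u_{\boldsymbol\mu}(0)=\inf_{\Omega\ \mathrm{admissible}}\Big\{c(\Omega)-\sum_k\mu_kG_\Omega(\rho_k)\Big\}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:obs}. Dualities of this kind are studied in \cite{cole}.\end{proof}

\begin{theorem}[Optimal error exponent for IIR filtering]\label{th:iir}
For the filter (\ref{eq:iir}) and every $b>0$,
\begin{equation}\label{eq:gamma}
\lim_{n\to\infty}-\frac1{2n}\log D_n(nb)=\gamma(b):=\inf_{\boldsymbol\mu\ge\mb 0}\frac{b-u_{\boldsymbol\mu}(0)}{K+\sum_k\mu_k}.
\end{equation}
In the directed setting, $-\frac1{2n}\log D_n^{\rm wc}(nb)\to\gamma(b)$. In the undirected setting, all limit points of this sequence lie between $\gamma(\max\{b/6,b-1\})$ and $\gamma(b)$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:iir}.\end{proof}

The exponent $\gamma(b)$ is the number of bits of accuracy gained per round. It depends on the poles and not on the residues. In the construction, a domain $\Omega$ plays the role of a design: pole $k$ gains $G_\Omega(\rho_k)$ bits per round, and the rate is the sum of these gains plus $c(\Omega)$. Enlarging $\Omega$ speeds up convergence and raises the cost.

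\begin{corollary}[Positive poles]\label{co:pos}
Suppose that all poles lie in $(0,1)$, and let $\rho$ be the largest. For $0<\gamma<\log(1/\rho)$, we have $\gamma(b)=\gamma$ at the rate
\begin{equation}\label{eq:pos}
b=K\gamma+\frac12\log\frac{1-\rho^2}{1-4^\gamma\rho^2}.
\end{equation}
\end{corollary}
\begin{proof}See Appendix~\ref{ap:pos}.\end{proof}

\begin{remark}[Parallel branches are suboptimal]
The implementations in \cite{arma,zheng} send a separate stream for each pole. If every branch is computed separately to the target accuracy, the second term of (\ref{eq:pos}) is paid for each pole, even with optimal coding. A shared stream pays it only for the largest pole.
\end{remark}

\section{Numerical Examples}
The numbers in this section are evaluations of the formulas above, not simulations.

\subsection{A Single Pole}
Take $|\rho|=0.974$, the modulus of the real pole in the non-regularized design of \cite{zheng}, in the directed setting. Theorem~\ref{th:one} gives the following values.
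\begin{center}
\begin{tabular}{lcccc}
\toprule
Bits per round $b$&$\to0$&$1$&$2$&$3$\\
\midrule
Contraction factor $\theta$&$\to1$&$0.9615$&$0.9519$&$0.9495$\\
Rounds relative to no quantization&$\to\infty$&$1.34$&$1.07$&$1.02$\\
Bits sent per bit of accuracy&$19.5$&$35.3$&$56.2$&$80.2$\\
\bottomrule
\end{tabular}
\end{center}
There is no error floor at any positive rate.

\subsection{Several Poles}
Take poles $0.97$, $0.98$ and $0.99$, and let $b\to0$. By Corollary~\ref{co:pos}, each bit of accuracy costs $K-1+(1-\rho^2)^{-1}\approx52.3$ transmitted bits. Three separately optimal branches cost $\sum_k(1-\rho_k^2)^{-1}\approx92.4$.

\section{Conclusion}
We identified the rate--distortion limit of graph filtering on extremal networks and showed that state-space error feedback attains it. For IIR filters this gives the exact worst-case trade-off between bit rate and convergence rate over all shifts of norm at most one. Several questions remain. The worst case over symmetric shifts is determined only up to one bit per round and a factor of six in rate. For general filters, $D_n(R)$ still involves an infimum over the number of inputs. The quantizer of Lemma~\ref{lm:sim} is not computationally efficient. The random link failures and asynchronous updates of \cite{zheng} are not treated here.

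\appendices
\section{Mathematical Proofs}

\subsection{Proof of Proposition \ref{pr:net}}\label{ap:net}
The matrix $\mb U$ consists of one orthogonal block for each vertex, so it is orthogonal. The undirected norm bound holds by the choice of $\mb M$. Part (i) follows from the girth.

In the undirected setting, (ii) is the eigenvalue bound of \cite{lps}. In the directed setting, the averaging operator is the square of the non-backtracking averaging operator. The latter differs by $O(1/p)$ in norm from the operator that sends $\phi$ to $(u,v)\mapsto\bar\phi(v)$, where $\bar\phi(v)$ is the mean of $\phi(v,w)$ over the neighbors $w$ of $v$. The square of this operator applies the normalized adjacency matrix to $\bar\phi$. Its norm on functions with zero mean is therefore at most $2\sqrt p/(p+1)$.

In the directed setting, (iii) holds with no error term. In the undirected setting, let $\mb M_\ell$ count signed non-backtracking walks of length $\ell$. Then $\mb M\mb M_\ell=\mb M_{\ell+1}+(\Delta-1)\mb M_{\ell-1}$ for $\ell\ge2$, and the same holds for $\ell=1$ with $\Delta$ in place of $\Delta-1$. So $\Delta^{-\ell/2}\mb M_\ell$ is a polynomial in $\mb S_p$ whose coefficients tend to those of $P_\ell$. Finally, different depths contain different nodes, and depth $\ell$ contains $(1-o(1))\Delta^\ell$ of them. \qed

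\subsection{Proofs of Proposition \ref{pr:noise} and Theorem \ref{th:ach}}\label{ap:ach}
\emph{Error.} The vectors $\mb u_i=\mb B\mb x_i+\mb F\boldsymbol\eta_i$ are independent, with covariance $\mb I-\mb A\mb A^\top$. By telescoping,
\begin{equation}\label{eq:gram}
\sum_{k\ge0}\mb A^k(\mb B\mb B^\top+\mb F\mb F^\top)(\mb A^k)^\top=\mb I .
\end{equation}
Stack the nodes. The recurrence for $P_k$ shows that in both settings the solution of (\ref{eq:scheme}) is
\[
\mb q=\sum_{k\ge0}\big(P_k(\mb S)\otimes\mb A^k\big)\mb u,\qquad
\mb g=\sum_{k\ge0}\big(P_{k+1}(\mb S)\otimes\mb A^k\big)\mb u .
\]
Therefore
\[
\hat{\mb y}_i-\mb y_i=\sum_{k\ge0}\sum_j[P_{k+1}(\mb S)]_{ij}\,\mb T_k\begin{bmatrix}\mb x_j\\\boldsymbol\eta_j\end{bmatrix},\qquad
\mb T_k=\big[\mb C^\top\mb A^k\mb B-h_{k+1}\mb I,\ \ \mb C^\top\mb A^k\mb F\big].
\]
By (\ref{eq:gram}), $\sum_k\|\mb T_k\|_F^2=\|\mb C\|_F^2-2\,\tr(\mb C^\top f(\mb A)\mb B)+m\|f\|^2=mD$. For $k\ge n$ we have $\|\mb T_k\|_F^2=mh_{k+1}^2$, so
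\begin{equation}\label{eq:tail}
D\ge\sum_{\ell>n}h_\ell^2 .
\end{equation}
The $k$th term of the error has root mean square at most $(k+2)\|\mb T_k\|_F$. The triangle and Cauchy--Schwarz inequalities give (\ref{eq:msd}). On $\mb S_p$, the $i$th rows of the matrices $P_k(\mb S_p)$ are asymptotically orthonormal by Proposition~\ref{pr:net}(iii). This gives $\MSD\to D$ and, with (\ref{eq:gram}), $\Cov(\mb q_i)\to\mb I$. Proposition~\ref{pr:noise} is proved.

\emph{Coding.} Let $\mb v_i$ be either $\mb q_i$ or $(\mb I-\mb A^2)\mb q_i$. In both cases $[\mb q_i-\mb v_i]_a$ is determined by earlier broadcasts of node $i$. Given the sender's past, $[\mb q_i]_a$ must be Gaussian with a known mean and variance $[\mb F]_{aa}^2$. Use the reference law $\mathcal N([\mb q_i-\mb v_i]_a,s^2)$ for a constant $s$. The expected relative entropies, summed over the $r$ coordinates, equal
\begin{equation}\label{eq:kl}
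mR+r\log s+\frac{\log e}2\Big(\frac{\E\|\mb v_i\|_2^2}{s^2}-r\Big).
\end{equation}
Run $\lfloor d/m\rfloor$ copies of the recursion, and apply Lemma~\ref{lm:sim} to coordinate $a$ of all copies at once. The simulation is exact, so the noises are independent standard Gaussians, independent of the inputs. Once (\ref{eq:kl}) is bounded uniformly over networks, the overhead is $O(\log d)$ bits per node, also uniformly. Estimate the fewer than $m$ remaining features by $h_0$ times the input, which adds $O(1/d)$ to the MSD. It remains to bound (\ref{eq:kl}).

For (b), take $\mb v_i=\mb q_i$ and $s=1$, and use $\Cov(\mb q_i)\to\mb I$.

\emph{Directed networks.} Again take $\mb v_i=\mb q_i$ and $s=1$. Put $\mb K=\mb S\otimes\mb A$. Since $\mb I\otimes(\mb I-\mb A\mb A^\top)\preceq\mb I-\mb K\mb K^\top$,
\begin{equation}\label{eq:fd}
\Cov(\mb q)\preceq(\mb I-\mb K)^{-1}(\mb I-\mb K\mb K^\top)(\mb I-\mb K)^{-\top}=(\mb I-\mb K)^{-1}+(\mb I-\mb K)^{-\top}-\mb I .
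\end{equation}
Positive powers of $\mb K$ have zero diagonal, so the right side has unit diagonal. Hence $\E\|\mb v_i\|_2^2\le r$, and (\ref{eq:kl}) is at most $mR$.

\emph{Undirected networks.} Take $\mb v_i=(\mb I-\mb A^2)\mb q_i$. For $\lambda=\cos\vartheta$, put
\[
\mb H=(\mb I-\mb A\mb A^\top)^{1/2},\qquad \mb G_\pm=(\mb I-e^{\pm\mathrm i\vartheta}\mb A)^{-1}\mb H .
\]
Then $(\mb I-\mb A^2)\sum_kP_k(\lambda)\mb A^k\mb H=\mb G_++\mb G_--\mb H$. By the spectral theorem, $\E\|\mb v_i\|_2^2$ is an average of $\|\mb G_++\mb G_--\mb H\|_F^2$ over the eigenvalues of $\mb S$.

Let $L=-\ln\det(\mb I-\mb A\mb A^\top)$, so that $\|\mb A\|_F^2\le L\le2mR\ln2$. By the complex form of the identity in (\ref{eq:fd}), the matrix $\mb P=\mb G_\pm\mb G_\pm^\HH$ has trace $r$. Its determinant is $e^{-L}$. Apply $x\ge1+\ln x$ to the eigenvalues of $(\mb I-\mb A^\top\mb A)\mb P$, which are positive. This gives
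\[
\|\mb G_\pm-\mb H\|_F^2=\|\mb A\mb G_\pm\|_F^2=r-\tr\big((\mb I-\mb A^\top\mb A)\mb P\big)\le\min\{r,2L\}.
\]
The triangle inequality now gives $\|\mb G_++\mb G_--\mb H\|_F^2\le4r$. Also,
\[
\|\mb G_++\mb G_--\mb H\|_F^2=2r-\|\mb H\|_F^2+2\Re\langle\mb G_+-\mb H,\mb G_--\mb H\rangle\le r+5L .
\]
Choose $s^2=\min\{4,1+5L/r\}$. Then (\ref{eq:kl}) is at most $mR+\min\{nm,5mR\}$. \qed

\subsection{Proof of Proposition \ref{pr:clt}}\label{ap:clt}
All vectors below are sums of boundedly many conditional expectations of Gaussian vectors with bounded covariance. Their moments of every order are therefore uniformly bounded. Since the words are prefix-free, the average of $H(\pi_j)$ over the nodes is bounded.

In the directed setting, the nodes of $\mathcal N_i$ depend on disjoint sets of inputs. So $Y_i=\Delta^{-1/2}\sum_{j\in\mathcal N_i}s_{ij}\hat Z_j$ is a sum of independent centered terms, independent of $\mb x_i$. By Proposition~\ref{pr:net}(ii), its covariance tends to $\mb\Gamma$ in mean square over $i$, and Step 4 applies directly. In the undirected setting the neighbors react to node $i$. Steps 1--3 show that this has no effect in the limit.

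\emph{Step 1: a martingale.} Run the protocol on the universal covering tree with independent inputs. For large $p$ this does not change the joint law of $\mathcal F_i$ and $Z_{i,0},\dots,Z_{i,n}$. Averages over nodes and edges still refer to the finite graph.

For adjacent $i$ and $j$, let $X_{ji}$ be the inputs on $j$'s side of the edge. Let $\mathcal F_i^t=(\mb x_i,(\pi_j^{\le t})_{j\in\mathcal N_i})$ be the view after round $t$. The words $\pi_j^{\le t}$ are a function of $X_{ji}$ and $\pi_i^{<t}$. Hence fixing $\mathcal F_i^t$ imposes a separate constraint on each $X_{ji}$. Fixing $(X_{ij},\pi_j^{\le t})$, which determines $\mathcal F_i^t$, imposes the same constraint on $X_{ji}$. We obtain:
\begin{itemize}
\item[($*$)] Given $\mathcal F_i^t$, the $X_{ji}$, $j\in\mathcal N_i$, are independent. Each has the same conditional law as it has given $(X_{ij},\pi_j^{\le t})$.
\end{itemize}
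Let $Z_{ji}$ be $Z_j$ with the inputs $X_{ij}$ removed, so that $\E\|Z_j-Z_{ji}\|_2^2=O(1/\Delta)$. Define
\[
\delta_{ji}^t=\E[Z_{ji}|\mathcal F_i^t]-\E[Z_{ji}|\mathcal F_i^{t-1}],\qquad
\delta_j^t=\E[Z_j|\pi_j^{\le t}]-\E[Z_j|\pi_j^{<t}].
\]
Then
\begin{equation}\label{eq:mart}
Y_i=\Delta^{-1/2}\sum_{t=1}^n\sum_{j\in\mathcal N_i}s_{ij}\delta_{ji}^t .
\end{equation}
By ($*$), $\delta_{ji}^t$ is a function of $\mathcal F_i^{t-1}$ and $\pi_j^t$, and given $\mathcal F_i^{t-1}$ these vectors are independent and centered. Ordered by $t$ and then by $j$, the terms of (\ref{eq:mart}) are thus martingale differences. Their conditional covariances sum to $\Delta^{-1}\sum_j\mb Q_{ji}$, where
\[
\mb Q_{ji}=\sum_t\E\big[\delta_{ji}^t(\delta_{ji}^t)^\top\,\big|\,X_{ij},\pi_j^{<t}\big].
\]
We compare $\mb Q_{ji}$ with $\mb Q_j=\sum_t\E[\delta_j^t(\delta_j^t)^\top|\pi_j^{<t}]$. The latter is a function of $\pi_j$ with mean $\Cov(\hat Z_j)$.

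\emph{Step 2: a typical neighbor has little influence.} For fixed $j$, the $X_{ij}$, $i\in\mathcal N_j$, are independent. So for any random variable $\phi_j$ with at most $M$ values,
\begin{equation}\label{eq:infl}
\sum_{i\in\mathcal N_j}I(X_{ij};\phi_j,\pi_j)\le\log M+H(\pi_j).
\end{equation}
The average of $I(X_{ij};\phi_j\mid\pi_j^{\le t})$ over the edges is therefore $O(1/\Delta)$. If the $\phi_j$ are uniformly bounded, Pinsker's inequality gives
\[
\E\big|\E[\phi_j|X_{ij},\pi_j^{\le t}]-\E[\phi_j|\pi_j^{\le t}]\big|\to0\quad\text{on average over the edges}.
\]
Truncation and rounding extend this to all $\phi_j$ with uniformly bounded second moments.

Apply it first to the entries of $Z_j$. By ($*$), $\delta_{ji}^t-\delta_j^t\to0$ in $L^1$ on average over the edges, and hence in $L^2$ by the moment bounds. Apply it next to the entries of $\delta_j^t(\delta_j^t)^\top$. Together these give $\mb Q_{ji}-\mb Q_j\to\mb 0$ in $L^1$ on average over the edges.

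\emph{Step 3: a law of large numbers.} The chain rule over rounds and ($*$) give
\[
H\big((\pi_j)_{j\in\mathcal N_i}\,\big|\,\mb x_i\big)=\sum_t\sum_{j\in\mathcal N_i}H(\pi_j^t|\mathcal F_i^{t-1})=\sum_{j\in\mathcal N_i}H(\pi_j|X_{ij}).
\]
Let $J_i$ be the relative entropy of the joint law of $(\pi_j)_{j\in\mathcal N_i}$ with respect to the product of its marginals. The last display shows that $J_i\le\sum_{j\in\mathcal N_i}I(\pi_j;X_{ij})$. By (\ref{eq:infl}), the average of $J_i$ over $i$ is bounded.

Fix $\epsilon>0$, and consider the event $\|\Delta^{-1}\sum_{j\in\mathcal N_i}(\mb Q_j-\E\mb Q_j)\|_F>\epsilon$. Under the product law its probability is some $P'=O(1/\Delta)$, by Chebyshev's inequality. By data processing, its true probability is at most $(J_i+1)/\log(1/P')$, whose average tends to zero. With Step 2 and Proposition~\ref{pr:net}(ii), we conclude that $\Delta^{-1}\sum_j\mb Q_{ji}\to\mb\Gamma$ in probability for a uniformly random node $i$.

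\emph{Step 4: the limit.} There are sets of nodes, with density tending to one, on which this convergence is uniform. Take any sequence of nodes from these sets. Write $\mb x_i$ as a sum of $\Delta$ independent $\mathcal N(\mb 0,\mb I/\Delta)$ vectors, and place these before the terms of $Y_i$. The conditional covariances of the resulting martingale sum to $\mb I\oplus\mb\Gamma+o(1)$ in probability. The fourth moments of its increments sum to $O(1/\Delta)$. The martingale central limit theorem \cite[Ch.~3]{hall} gives convergence in law to $\mathcal N(\mb 0,\mb I\oplus\mb\Gamma)$. Bounded fourth moments turn this into Wasserstein convergence. As the sequence of nodes was arbitrary, the convergence is uniform on these sets. The other nodes contribute $o(1)$ to the average. \qed

\subsection{Proof of Theorem \ref{th:conv}}\label{ap:conv}
Take deterministic protocols on a sequence of networks $\mb S_p$, with rates tending to a finite $R'$ and MSDs tending to $D'$. We first show that $D'\ge D_n(R')$.

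Pass to a subsequence to which Proposition~\ref{pr:clt} applies. Factor $\mb\Gamma=\mb J^\top\mb J$, where $\mb J=[\mb J_0,\dots,\mb J_{n-1}]$ has full row rank and each block has $d$ columns. Let $i$ be a uniformly random node. By the proposition, we can construct a standard Gaussian vector $\boldsymbol\zeta=(\mb x',\mb g')$, independent of $i$, such that
\[
(\mb x_i,Y_i)-(\mb x',\mb J^\top\mb g')\to0\quad\text{in mean square}.
\]
Put $\mb u=(\mb J\mb J^\top)^{-1}\mb J\hat Z_i$. This is a function of $(i,\pi_i)$, and $\Cov(\mb u)\to\mb I$. Along a further subsequence, $\E[\mb u\boldsymbol\zeta^\top]$ converges to a matrix $\mb T=[\mb B,\mb A]$.

\emph{Nilpotency.} We have $\E[\mb uZ_i^\top]=\E[\mb u\hat Z_i^\top]\to\mb J$. Also $\E[\mb uZ_{i,n}^\top]=\mb 0$, because $\pi_i$ depends only on inputs at depth less than $n$. Since $\pi_i$ is a function of $\mathcal F_i$, it follows that
\[
\E[\mb u\mb x_i^\top]\to\mb J_0,\qquad\E[\mb uY_i^\top]\to[\mb J_1,\dots,\mb J_{n-1},\mb 0].
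\]
Hence $\mb B=\mb J_0$ and $\mb A\mb J=[\mb J_1,\dots,\mb J_{n-1},\mb 0]$. So $\mb J_\ell=\mb A^\ell\mb B$ and $\mb A^n\mb J=\mb 0$. Full row rank gives $\mb A^n=\mb 0$.

\emph{Rate.} The Gaussian law maximizes entropy for a given covariance. Therefore
\[
d\,(R'+o(1))\ge H(\pi_i|i)\ge I(\boldsymbol\zeta;i,\pi_i)\ge-\tfrac12\log\det\Cov(\boldsymbol\zeta-\mb T^\top\mb u).
\]
The covariance tends to $\mb I-\mb T^\top\mb T$, which must then be positive definite. So $\mb W=\mb I-\mb T\mb T^\top\succ\mb 0$ and $-\frac12\log\det\mb W\le dR'$. Padding with zeros to order $nd$ gives a realization with $d$ inputs and rate at most $R'$. If $\mb\Gamma=\mb 0$, this is the zero realization.

\emph{Distortion.} The best output is $\E[\mb y_i|\mathcal F_i]$, and inputs at depth greater than $n$ are independent of $\mathcal F_i$. Propositions~\ref{pr:net}(iii) and \ref{pr:clt}, with the summability of $(\ell+1)|h_\ell|$, give
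\[
\E\|\mb y_i\|_2^2\to d\,(h_0^2+\|f\|^2),\qquad
\E\big\|\E[\mb y_i|i,\mathcal F_i]\big\|_2^2\to d\,h_0^2+\Big\|\sum_{\ell<n}h_{\ell+1}\mb J_\ell\Big\|_F^2 .
\]
The last sum is $f(\mb A)\mb B$. Hence $D'\ge D(\mb A,\mb B)\ge D_n(R')$.

\emph{Randomized protocols.} Fix $R>0$ and $\epsilon>0$. Since $D_n$ is convex and nonincreasing, there is $\lambda>0$ such that $D_n(R')+\lambda R'\ge D_n(R)+\lambda R-\epsilon$ for all $R'\ge0$. For large $p$, every deterministic protocol then satisfies
\[
\MSD+\lambda\cdot\mathrm{rate}\ge D_n(R)+\lambda R-2\epsilon .
\]
Otherwise a sequence of violations would have bounded rates and MSDs, and a subsequence would contradict what we just proved. Averaging over the seed proves the lower bound. The final statement of the theorem follows from Theorem~\ref{th:ach}(b) and the continuity of $D_n$. \qed

\subsection{Realizations from a Covariance Recursion}\label{ap:rec}
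By (\ref{eq:gram}), the rows of $(\mb I-z\mb A)^{-1}[\mb B,\mb F]$ are orthonormal in the space of row-vector $H^2$ functions. Let $\mathcal M$ be their complex span. For $a\le m$, their inner products with $f\mb e_a^\top$ form the vector $f(\mb A)\mb B\mb e_a$. Thus
\begin{equation}\label{eq:dist}
mD(\mb A,\mb B)=\sum_{a=1}^m\dist(f\mb e_a^\top,\mathcal M)^2 .
\end{equation}
The same holds for complex realizations, defined with Hermitian transposes. Replacing each complex entry by its real $2\times2$ representation doubles $m$ and preserves both quantities in (\ref{eq:RD}), since $f$ has real coefficients. We may therefore use complex realizations.

\begin{lemma}\label{lm:rec}
Let $f$ be as in (\ref{eq:iir}), and put $\mb\Psi=\mathrm{diag}(\rho_1,\dots,\rho_K)$. Suppose that positive definite matrices $\mb\Sigma_t$, vectors $\mb c_t\in\mathbb C^K$ and numbers $b_t\ge0$ satisfy
\begin{equation}\label{eq:rec}
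\mb c_t\mb c_t^\HH\preceq(1-4^{-b_t})\mb\Sigma_t,\qquad
\mb\Sigma_{t+1}\succeq\mb\Sigma_t-\mb c_t\mb c_t^\HH+\mb\Psi\mb c_t\mb c_t^\HH\mb\Psi^\HH
\end{equation}
for $0\le t<n$, and that $\mb\Sigma_0\succeq\mb 1\mb 1^\top$. Then
\[
D_n\Big(\sum_tb_t\Big)^{1/2}\le\sum_k|\beta_k|\Big(\frac{[\mb\Sigma_n]_{kk}}{1-|\rho_k|^2}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $\sigma_t^2=1-\mb c_t^\HH\mb\Sigma_t^{-1}\mb c_t\ge4^{-b_t}$. Let $\mb e_0,\dots,\mb e_n$ be the basis of $\mathbb C^{n+1}$. Define matrix polynomials $\mb R_t(z)$ and row polynomials $q_t(z)$ by
\[
\mb R_0=\mb 1\mb e_0^\top,\qquad q_t=\mb c_t^\HH\mb\Sigma_t^{-1}\mb R_t+\sigma_t\mb e_{t+1}^\top,\qquad
\mb R_{t+1}=\mb R_t-(\mb I-z\mb\Psi)\mb c_tq_t .
\]
We claim that $\mb R_t\mb R_t^\HH\preceq\mb\Sigma_t$ and $q_tq_t^\HH\le1$ at each point of $|z|=1$. Suppose the first bound holds at time $t$. The rows of $\mb R_t$ and the row $\mb e_{t+1}^\top$ then have Gram matrix at most $\mb\Sigma_t\oplus1$. Applying a linear map, the rows of $\mb R_t-\mb c_tq_t$ and the row $q_t$ have Gram matrix at most $(\mb\Sigma_t-\mb c_t\mb c_t^\HH)\oplus1$. The claim follows from (\ref{eq:rec}) by induction.

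Stack $q_0,\dots,q_{n-1}$ into a matrix $\mb Q(z)$. Eliminating the $\mb R_t$ and inverting a unit lower triangular matrix gives
\[
\mb Q=[\mb B',\mb F']+z\mb A'\mb Q .
\]
Here $\mb A'$ is strictly lower triangular, and $\mb F'$ is lower triangular with diagonal $(\sigma_t)$. The $H^2$ Gram matrix $\mb G$ of the rows of $\mb Q$ satisfies
\[
\mb G=\mb B'\mb B'^\HH+\mb F'\mb F'^\HH+\mb A'\mb G\mb A'^\HH\succ\mb 0 .
\]
Its diagonal entries are at most one, so $\det\mb G\le1$. Hence $\mb A=\mb G^{-1/2}\mb A'\mb G^{1/2}$ and $\mb B=\mb G^{-1/2}\mb B'$ form a realization with one input. It has $\mb W=\mb F\mb F^\HH$ for $\mb F=\mb G^{-1/2}\mb F'$, so $\det\mb W\ge\prod_t\sigma_t^2$ and the rate is at most $\sum_tb_t$. Formula (\ref{eq:dist}) holds for any factor $\mb F$ of $\mb W$, and for this one $\mathcal M$ is the span of the $q_t$. Finally,
\[
\frac{\mb e_0^\top}{1-\rho_kz}-\sum_t[\mb c_t]_k\,q_t=\frac{\text{row $k$ of }\mb R_n}{1-\rho_kz}.
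\]
The right side has squared norm at most $[\mb\Sigma_n]_{kk}/(1-|\rho_k|^2)$. Multiply by $\beta_k$, sum over $k$, and use (\ref{eq:dist}).
\end{proof}

\subsection{Proof of Theorem \ref{th:one}}\label{ap:one}
Take a realization of rate at most $nb$, and put $\mb K=\mb I-\rho\mb A$. Then $D/\|f\|^2=\tr(\mb X)/m$, where
\[
\mb X=\mb I_m-(1-\rho^2)\mb B^\top\mb K^{-\top}\mb K^{-1}\mb B .
\]
This is the Gram matrix of the components of the functions $f\mb e_a^\top/\|f\|$ orthogonal to $\mathcal M$, so $\mb X\succeq\mb 0$. Since $\det\mb K=1$, Sylvester's identity gives
\[
\det\mb X=\det\big(\mb K\mb K^\top-(1-\rho^2)\mb B\mb B^\top\big)
=\det\big((\rho\mb I-\mb A)(\rho\mb I-\mb A)^\top+(1-\rho^2)\mb W\big).
\]
Nilpotency gives $\det(\rho\mb I-\mb A)=\rho^r$. By Minkowski's determinant inequality,
\[
(\det\mb X)^{1/r}\ge\rho^2+(1-\rho^2)(\det\mb W)^{1/r}\ge\theta .
\]
Hence $\tr(\mb X)/m\ge(\det\mb X)^{1/m}\ge\theta^n$. Lemma~\ref{lm:rec} with $\Sigma_t=\theta^t$, $c_t^2=\alpha\theta^t$ and $b_t=b$ gives the matching upper bound. This proves (\ref{eq:one}).

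Now consider (\ref{eq:first}), and suppose that $\Cov(\mb w_t)\preceq\theta^t\mb I$. Then
\begin{align*}
\theta^{-t}\Cov(\mb w_{t+1})&\preceq\big((1-\alpha)\mb I+\alpha\rho\mb S\big)\big((1-\alpha)\mb I+\alpha\rho\mb S\big)^\top+\alpha(1-\alpha)(\mb I-\rho\mb S)(\mb I-\rho\mb S)^\top\\
&=(1-\alpha)\mb I+\alpha\rho^2\mb S\mb S^\top\preceq\theta\mb I .
\end{align*}
So the bound holds for all $t$. The error is $\mb y-\hat{\mb y}=\rho\mb S(\mb I-\rho\mb S)^{-1}\mb w_n$, which gives $\MSD\le\theta^n\MSD_0(\mb S)$. Each entry of $\mb q_t$ has variance at most $\alpha\theta^t$ and noise variance $\alpha(1-\alpha)\theta^t$. With the reference law $\mathcal N(0,\alpha\theta^t)$, its expected relative entropy is at most $-\frac12\log(1-\alpha)=b$. Code as in Appendix~\ref{ap:ach}. Other first-order filters differ by a scale factor and a local term. Optimality follows from Theorem~\ref{th:conv}, because $\MSD_0(\mb S_p)\to\|f\|^2$. \qed

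\subsection{Proof of Lemma \ref{lm:obs}}\label{ap:obs}
We drop the subscript $\boldsymbol\mu$. Let $s_k(\xi)=(\xi-\rho_k)/(1-\bar\rho_k\xi)$. Both $V(s_k(\xi))-V(\xi)$ and $\log|s_k(\xi)|-\log|1-\xi/\rho_k|$ are harmonic on $\mathbb D$. So $Q$ differs by a harmonic function from
\[
\sum_k\big(V(s_k)/K-\mu_k\log|s_k|\big).
\]
Each term is a convex function of $\log|s_k|$. Replace it by its minimum value inside the radius at which that minimum is attained. This produces a continuous subharmonic function $v\le Q$ that equals $Q$ for $|\xi|\ge r_0$, for some $r_0<1$.

By the maximum principle, the subharmonic minorants of $Q$ are uniformly bounded above on compact sets. The upper semicontinuous regularization of their supremum is subharmonic. It lies below $Q$, because $Q$ is continuous with values in $(-\infty,\infty]$. So $u$ exists, and $v\le u\le Q$.

Fix $r_1\in(r_0,1)$ and $\epsilon>0$. Near the disc $|\xi|\le r_1$, we have $u\le\min\{Q,M\}$ for a constant $M$, and the right side is uniformly continuous. Thus $u(\xi+\zeta)-\epsilon\le Q(\xi)$ on this disc for all small $|\zeta|$. The function $\max\{u(\cdot+\zeta)-\epsilon,v\}$ equals $v$ for $r_0\le|\xi|\le r_1$, so it extends by $v$ to a subharmonic minorant of $Q$. Hence $u(\xi+\zeta)-\epsilon\le u(\xi)$, and $u$ is continuous.

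The set $\{u<Q\}$ is open and relatively compact in $\mathbb D$. On it $u$ is harmonic, since otherwise a Poisson modification on a small disc would increase $u$. For every admissible $\Omega$,
\[
c(\Omega)-\sum_k\mu_kG_\Omega(\rho_k)=\int Q\,d\omega\ge\int u\,d\omega\ge u(0).
\]
If $u(0)=Q(0)$, small discs around $0$ approach equality. Otherwise, exhaust the component of $\{u<Q\}$ containing $0$ by admissible domains. For these, $\int u\,d\omega=u(0)$, and $Q-u$ tends to zero uniformly on their boundaries. \qed

\subsection{Proof of Theorem \ref{th:iir}}\label{ap:iir}
Since $u_{\boldsymbol\mu}(0)\le Q_{\boldsymbol\mu}(0)=0$, the function $\gamma(b)$ is nonnegative. It is an infimum of affine functions with slopes in $(0,1]$, so it is continuous. Constants $C$ below do not depend on $n$ or $m$.

\subsubsection{Upper Bound on the Exponent}
Suppose that for infinitely many $n$ there are realizations with rate at most $nb$ and distortion $D\le4^{-\gamma n}$, where $\gamma>0$. The number of inputs may vary with $n$. We show that $\gamma\le\gamma(b)$.

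\emph{Step 1: small singular values.} Define the isometry $\mathcal V\mb c=\mb c^\top(\mb I-z\mb A)^{-1}[\mb B,\mb F]$ from $\mathbb C^r$ onto $\mathcal M$. The backward shift $\mathcal B\phi=(\phi-\phi(0))/z$ is a contraction, and $\mathcal B\mathcal V=\mathcal V\mb A^\top$. So $\mathcal B$ does not increase the distance to $\mathcal M$.

The functions $f_k=1/(1-\rho_kz)$ satisfy $\mathcal Bf_k=\rho_kf_k$. By Lagrange interpolation, each $f_k$ is a fixed polynomial in $\mathcal B$ applied to $f$. Let $\mathcal E$ be the $Km$-dimensional span of the $f_k\mb e_a^\top$, $a\le m$. By (\ref{eq:dist}), the quadratic form $\dist(\cdot,\mathcal M)^2$ has trace at most $CmD$ on $\mathcal E$. Hence $\mathcal E$ has a subspace $\mathcal E'$ of codimension at most $m/n$ on which
\[
\dist(\phi,\mathcal M)\le\tfrac14\delta_n\|\phi\|,\qquad\delta_n=4\sqrt{Cn}\,2^{-\gamma n}.
\]
For $\phi\in\mathcal E'$, let $\mathcal V\mb c$ be its projection onto $\mathcal M$. For large $n$ we have $\|\mb c\|_2\ge\|\phi\|/2$. The last $r$ entries of $\mathcal V\mb c-\phi$ at $z=0$ are $\mb c^\top\mb F$, so $\|\mb F^\top\mb c\|_2\le\delta_n\|\mb c\|_2$. If in addition $\mathcal B\phi=\rho_k\phi$, then
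\[
\|(\mb A^\top-\rho_k\mb I)\mb c\|_2=\|(\mathcal B-\rho_k)(\mathcal V\mb c-\phi)\|\le\delta_n\|\mb c\|_2 .
\]
Thus $\mb W$ has at least $(K-1/n)m$ eigenvalues not exceeding $\delta_n^2$. Each $\mb A-\rho_k\mb I$ has at least $(1-1/n)m$ singular values not exceeding $\delta_n$.

\emph{Step 2: regularized determinants.} Fix $\epsilon>0$. Adding $\epsilon^2$ to an eigenvalue that is at most $\delta_n^2$ raises half its logarithm by at least $\log(\epsilon/\delta_n)=\gamma n-O(\log n)$. Recall that $r=nm$, $|\det(\mb A-z\mb I)|=|z|^r$ and $\mb W\preceq\mb I-\mb A\mb A^\top$. Step 1 therefore gives
\begin{align}
\frac1{2r}\log\det\big((\mb A-z\mb I)^\HH(\mb A-z\mb I)+\epsilon^2\mb I\big)&\ge
\begin{cases}\log|z|,&z\in\mathbb C,\\ \log|z|+\gamma-o(1),&z\in\{\rho_1,\dots,\rho_K\},\end{cases}\label{eq:d1}\\
-\frac1{2r}\log\det\big((1+\epsilon^2)\mb I-\mb A\mb A^\top\big)&\le b-K\gamma+o(1).\label{eq:d2}
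\end{align}

\emph{Step 3: a limiting measure.} Pass to a subsequence along which the normalized traces of all words in $\mb A$ and $\mb A^\top$ converge. The limits are the moments of a contraction $\mathsf A$ in a von Neumann algebra with a faithful normal tracial state $\tau$, for example the tracial ultraproduct of the matrix algebras. We use the following facts \cite{brown,hs}. There is a probability measure $\nu$ on the spectrum of $\mathsf A$, called its Brown measure, such that
\[
\int\log|\xi-z|\,d\nu(\xi)=\lim_{\epsilon\downarrow0}\tfrac12\tau\log\big(|\mathsf A-z|^2+\epsilon^2\big)\quad(z\in\mathbb C),
\qquad\int|\xi|^{2j}d\nu\le\tau\big((\mathsf A\mathsf A^*)^j\big)\quad(j\ge1).
\]
Put $G_\nu(z)=\int\log|\xi-z|\,d\nu(\xi)-\log|z|$. Let $n\to\infty$ and then $\epsilon\downarrow0$ in (\ref{eq:d1}) and (\ref{eq:d2}), and expand $V$ in powers of $|\xi|^2$. This yields
\begin{equation}\label{eq:nu}
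G_\nu\ge0,\qquad G_\nu(\rho_k)\ge\gamma,\qquad\int V\,d\nu\le b-K\gamma .
\end{equation}
In particular, $\nu$ has no mass on the unit circle.

\emph{Step 4: comparison with the obstacle.} On $|z|>1$, including infinity, $G_\nu$ is harmonic and nonnegative, and it vanishes at infinity. So it vanishes there identically, and $\int\xi^jd\nu=0$ for $j\ge1$. Hence $\nu$ integrates any function harmonic near $\overline{\mathbb D}$ to its value at $0$.

For $s<1$, the Riesz decomposition writes $u_{\boldsymbol\mu}(s\xi)$ near $\overline{\mathbb D}$ as a harmonic function plus $\int\log|\xi-z|\,d\sigma(z)$, with $\sigma\ge0$. Therefore
\[
\int u_{\boldsymbol\mu}(s\xi)\,d\nu(\xi)-u_{\boldsymbol\mu}(0)=\int G_\nu\,d\sigma\ge0 .
\]
By Lemma~\ref{lm:obs}, $|u_{\boldsymbol\mu}(s\xi)|\le V(\xi)+C$. Letting $s\uparrow1$ by dominated convergence and using (\ref{eq:nu}), we get
\[
u_{\boldsymbol\mu}(0)\le\int Q_{\boldsymbol\mu}\,d\nu\le b-K\gamma-\gamma\sum_k\mu_k .
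\]
This holds for every $\boldsymbol\mu$, so $\gamma\le\gamma(b)$.

\subsubsection{Lower Bound on the Exponent}
We first turn a domain into a solution of (\ref{eq:rec}). The recursion is a form of the Schur algorithm \cite{ks}, and the treatment of holes follows an idea of Widom \cite{widom}.

\begin{lemma}\label{lm:dom}
Let $\Omega$ be admissible, let $\mathcal A$ index a nonempty set of poles in $\Omega$, and let $\epsilon>0$. There is a constant $C$ such that, for every $n$, recursion (\ref{eq:rec}) for these poles has a solution with
\[
\mb\Sigma_0\succeq\mb I,\qquad[\mb\Sigma_n]_{kk}\le C\,4^{-nG_\Omega(\rho_k)},\qquad
\frac1n\sum_{t<n}b_t\le c(\Omega)+\sum_{k\in\mathcal A}G_\Omega(\rho_k)+\epsilon .
\]
\end{lemma}
\begin{proof}
Let $w$ be positive and continuous on $\partial\Omega$. Let $\mathcal H_t(w)$ be the space of functions in the Hardy space $H^2(\Omega)$ that vanish to order at least $t$ at $0$, with squared norm $\int|\phi|^2w\,d\omega$. Let $\kappa_t(w)$ be the norm on this space of the functional $\phi\mapsto\phi^{(t)}(0)/t!$. Write this functional as $\kappa_t(w)\langle\phi,\phi_t\rangle$, where $\phi_t$ is a unit vector. Then $\phi_t,\phi_{t+1},\dots$ is an orthonormal basis of $\mathcal H_t(w)$. Define
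\[
\mb c_t=(\phi_t(\rho_k))_{k\in\mathcal A},\qquad\mb K_t=\sum_{t'\ge t}\mb c_{t'}\mb c_{t'}^\HH,\qquad\mb\Sigma_t=\mb K_t-\mb\Psi\mb K_t\mb\Psi^\HH .
\]
The second relation in (\ref{eq:rec}) holds with equality. The matrix $\mb K_t$ is the Gram matrix of the evaluations at the poles, which are linearly independent. Multiplication by $\xi$ has norm less than one, so $\mb\Sigma_t\succ\mb 0$.

\emph{Rate of one step.} Put $\chi(\xi)=\prod_{k\in\mathcal A}(1-\xi/\rho_k)$ and $w_*=|\chi|^2/(1-|\xi|^2)$. Define $b_t$ by $2^{-b_t}=\kappa_t(ww_*)/\kappa_t(w)$. By Cauchy--Schwarz, $|\xi\phi+\chi\tilde\phi|^2\le|\phi|^2+w_*|\tilde\phi|^2$. So $(\phi,\tilde\phi)\mapsto\xi\phi+\chi\tilde\phi$ is a contraction from $\mathcal H_t(w)\oplus\mathcal H_t(ww_*)$ to $\mathcal H_t(w)$.

For a vector $\mb y$ and a scalar $s$, consider the functional $\Lambda(\phi)=\sum_k\bar y_k\phi(\rho_k)-s\langle\phi,\phi_t\rangle$ on $\mathcal H_t(w)$. Its second term vanishes on $\xi\phi$, and its first term vanishes on $\chi\tilde\phi$. Composing with the contraction cannot increase its norm. Since $\chi(0)=1$, this means
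\[
\mb y^\HH\mb\Psi\mb K_t\mb\Psi^\HH\mb y+4^{-b_t}|s|^2\le\mb y^\HH\mb K_t\mb y-2\Re(\bar s\,\mb y^\HH\mb c_t)+|s|^2 .
\]
Taking $\mb y=\mb 0$ gives $b_t\ge0$. Optimizing over $s$ gives $|\mb y^\HH\mb c_t|^2\le(1-4^{-b_t})\,\mb y^\HH\mb\Sigma_t\mb y$, which is the first relation in (\ref{eq:rec}).

\emph{Choice of the weight.} Put $b_*=\frac12\int\log w_*\,d\omega=c(\Omega)+\sum_{k\in\mathcal A}G_\Omega(\rho_k)$. For an integer $J\ge1$, let $U$ be harmonic in $\Omega$ with boundary values $-\frac J2\log w_*$. Then $U(0)=-Jb_*$. Fix an interior point $z_l$ of each hole of $\Omega$. Choose $a_l\in[0,1)$ to correct the periods of the harmonic conjugate, so that
\[
U(\xi)+\sum_la_l\log|\xi-z_l|=\log|g(\xi)|
\]
for a bounded single-valued analytic function $g$. The added sum is bounded in modulus by a constant $C_\Omega$ independent of $J$. Multiplication by $g$ shows that, for every $t$,
\[
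\kappa_t(w_*^J)\ge2^{-Jb_*-2C_\Omega}\,\kappa_t(1).
\]
The numbers $b_t$ for the weights $w=w_*^j$, $0\le j<J$, telescope in $j$. So one of these weights gives $\sum_{t<n}b_t\le n(b_*+2C_\Omega/J)$. Fix $J\ge2C_\Omega/\epsilon$.

\emph{Decay.} For $\phi\in\mathcal H_n(w)$, the function $|\phi|^24^{nG_\Omega}$ is subharmonic in $\Omega$. Since $G_\Omega$ tends to zero at the boundary, this function lies below the harmonic extension of the boundary values of $|\phi|^2$. By Harnack's inequality, $|\phi(\rho_k)|^2\le C4^{-nG_\Omega(\rho_k)}\|\phi\|^2$. This bounds $[\mb K_n]_{kk}$ and hence $[\mb\Sigma_n]_{kk}$. Finally, rescale the solution so that $\mb\Sigma_0\succeq\mb I$. Only $J$ weights occur, so the constants are independent of $n$.
\end{proof}

\emph{Concatenation.} Solutions from Lemma~\ref{lm:dom} can be run in consecutive phases. Suppose that the current matrix is $\mb\Sigma$, initially $\mb 1\mb 1^\top$. Then $\mb\Sigma\preceq\mb\Lambda^2$, where $\mb\Lambda$ is diagonal with entries $(K[\mb\Sigma]_{kk})^{1/2}$. Extend the solution of the lemma to the poles outside $\mathcal A$ by an identity block in $\mb\Sigma_t$ and zeros in $\mb c_t$. Then use $\mb\Lambda\mb\Sigma_t\mb\Lambda$ and $\mb\Lambda\mb c_t$. This preserves (\ref{eq:rec}), because $\mb\Lambda$ commutes with $\mb\Psi$ and the last matrix of a phase may be enlarged. A phase of length $n'$ multiplies the $k$th diagonal entry by at most $C4^{-n'G_\Omega(\rho_k)}$ if $k\in\mathcal A$, and by at most $C$ otherwise. If $\mathcal A$ is empty, take $\mb c_t=\mb 0$ and $b_t=0$.

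\emph{Choice of domains.} Let $\gamma=\gamma(b)$, which we may assume positive, and let $0<\epsilon<\gamma$. We claim that there are finitely many admissible domains $\Omega_l$ and weights $t_l\ge0$ summing to one such that
\begin{equation}\label{eq:mix}
\sum_lt_lc(\Omega_l)\le b-K\gamma+\epsilon,\qquad\sum_lt_lG_{\Omega_l}(\rho_k)\ge\gamma-\epsilon\quad\text{for all }k .
\end{equation}
If not, strict separation in $\mathbb R^{K+1}$ gives $\mu_0,\mu_1,\dots,\mu_K\ge0$ with
\[
\mu_0(b-K\gamma)-\gamma\sum_{k\ge1}\mu_k<\inf_\Omega\Big\{\mu_0c(\Omega)-\sum_{k\ge1}\mu_kG_\Omega(\rho_k)\Big\}.
\]
Since $c(\Omega)\ge0$, we may increase $\mu_0$ slightly and then normalize to $\mu_0=1$. By Lemma~\ref{lm:obs}, the right side is then $u_{\boldsymbol\mu}(0)$. This contradicts the definition of $\gamma(b)$.

Use $\Omega_l$ for a fraction $t_l$ of the rounds. Keep pole $k$ in $\mathcal A$ whenever it lies in the current domain, until its accumulated gain reaches $(\gamma-\epsilon)n$. Drop it from then on. This requires at most $K$ further divisions into phases, and rounding the phase lengths down only affects constants. The total rate is at most
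\[
n\big(b-K\gamma+\epsilon+K(\gamma-\epsilon)+\epsilon\big)\le n(b+2\epsilon).
\]
Lemma~\ref{lm:rec} gives $D_n(n(b+2\epsilon))\le C4^{-(\gamma-\epsilon)n}$. Since $b$ and $\epsilon$ are arbitrary and $\gamma(\cdot)$ is continuous, (\ref{eq:gamma}) follows.

\subsubsection{The Worst Case over Networks}
Let $\rho=\max_k|\rho_k|$. The $f_k$ are linearly independent, so (\ref{eq:tail}) gives $D\ge\|\sum_k\beta_k\rho_k^nf_k\|^2\ge\rho^{2n}/C$ for every realization. The tail in (\ref{eq:msd}) is at most $Cn\rho^n$. So the right side of (\ref{eq:msd}) is at most $Cn^{3/2}\sqrt D$. Theorems~\ref{th:ach} and \ref{th:conv} now give
\[
D_n(nb)\le D_n^{\rm wc}(nb)\le Cn^3D_n(nb').
\]
This holds for every $0<b'<b$ in the directed setting, and for every $0<b'<\max\{b/6,b-1\}$ in the undirected setting. Apply (\ref{eq:gamma}) and continuity. \qed

\subsection{Proof of Corollary \ref{co:pos}}\label{ap:pos}
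Put $s(\xi)=(\xi-\rho)/(1-\rho\xi)$, $\sigma=2^\gamma\rho$ and $\Omega=\{|s|<\sigma\}$. This is a disc that is symmetric about the real axis and contains $0$. Its Green function decreases along $(0,\rho]$, and $G_\Omega(\rho)=\log(\sigma/\rho)=\gamma$. So $G_\Omega(\rho_k)\ge\gamma$ for all $k$. Since $V(\xi)-V(s(\xi))$ is harmonic, $c(\Omega)=V(\sigma)-V(\rho)$. For $b$ as in (\ref{eq:pos}), this equals $b-K\gamma$. Lemma~\ref{lm:obs} gives
\[
u_{\boldsymbol\mu}(0)\le b-K\gamma-\gamma\sum_k\mu_k\quad\text{for all }\boldsymbol\mu,
\]
so $\gamma(b)\ge\gamma$.

For the reverse inequality, put weight $\mu=\sigma^2/(1-\sigma^2)$ on the pole $\rho$ and zero on the others. Then $Q_{\boldsymbol\mu}$ is a harmonic function plus $V(s)-\mu\log|s|$, and the latter is smallest at $|s|=\sigma$. Replace it by this minimum value in $\Omega$. The result is a subharmonic minorant of $Q_{\boldsymbol\mu}$ that is harmonic in $\Omega$ and equals $Q_{\boldsymbol\mu}$ on $\partial\Omega$. Its value at $0$ is $c(\Omega)-\mu\gamma$. Hence $u_{\boldsymbol\mu}(0)\ge b-(K+\mu)\gamma$, and $\gamma(b)\le\gamma$. \qed

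\end{document}
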